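\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,graphicx,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
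\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{Learning the Effective Laplacian of Any Bounded-Degree Network\\ from Smooth Signals When Almost All Nodes Are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When smooth signals are measured at $o$ nodes of a network and $h$ nodes are hidden, their differences determine only the effective Laplacian, which is the Schur complement onto the observed nodes. We show that the price of hidden nodes for learning this matrix is polynomial, whatever the topology. For every connected graph on $m$ nodes with bounded degrees and weights, observed at randomly chosen nodes under noise of variance $\sigma^2$, a number of signals polynomial in $1+h/o$, $1+\sigma^2$, $\log m$ and $1/\varepsilon$ suffices to learn the effective Laplacian within a factor $1\pm\varepsilon$ in every direction. The algorithm runs in polynomial time. It needs no incoherence, girth, geometry, correlation decay or spectral gap, and the observed fraction may tend to zero. This holds even though the target can be dense, with a constant share of its weight on entries that are exponentially small in $h/o$. The proof rests on $(i)$ an essentially unbiased estimator of the Laplacian of the whole network, and $(ii)$ a procedure that computes the undetectably small correlations from the large ones. We also prove that a polynomial dependence on $h/o$ is necessary, and that the result fails for adversarially hidden nodes even when $h\ll o$.
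\end{abstract}

\noindent\textbf{Keywords:} Graph learning, hidden nodes, Kron reduction, spectral approximation

\section{Introduction}\label{sec:intro}

Graph learning from smooth signals seeks a Laplacian with respect to which measured data vary slowly \cite{dong}, \cite{kalofolias}. In most applications only $o$ of the $m$ nodes carry a sensor, and the other $h=m-o$ are hidden. A correlation between two sensors may then be caused by an edge or by any number of hidden paths.

The usual response is to assume $h\ll o$ and to model the hidden nodes by a low-rank term \cite{cpw}, \cite{buciulea}. Peng, Tang, Wang and Shen \cite{peng} gave a first-order solver for such a model, and they also raised a sharper statistical question. They took as the target the \emph{effective Laplacian} $\Lam$, also called the Kron reduction \cite{dorfler}, and asked how noise and the ratio $h/o$ together limit its recovery from $n$ signals. Their Theorem~5 states a Frobenius error of order $\sigma(1+h/o)\sqrt{s_o\log o/n}$, where $s_o$ counts the nonzero entries of $\Lam$. This leaves the main case open. Once the hidden nodes form a large connected set, $s_o$ is typically of order $o^2$. The bound also vanishes at $\sigma=0$, so it does not account for the randomness of the signals themselves.

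Guarantees that tolerate many hidden nodes have required special structure: large girth and correlation decay \cite{av}, a random topology \cite{ahk}, \cite{matta}, or known and evenly spread positions in Euclidean space \cite{chen}. Guarantees for general graphs measure error more weakly. Nguyen and Wai \cite{nguyen} compare objective values under random observation. The Stein loss bound of Pavez \cite{pavez} applies to any connected Laplacian, and so to $\Lam$. However, that loss averages over all $o-1$ directions, and it can be small while the weakest cut of the network is wrong by a constant factor. Neighborhood selection without condition numbers \cite{misra}, \cite{kkmm} needs every edge of the target to be detectably strong. Table~\ref{tab:compare} summarizes the closest results.

\begin{table}[t]
\centering
\caption{Recovery guarantees that allow hidden nodes. Sample sizes are for fixed accuracy, degree and noise.}
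\label{tab:compare}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Main requirement} & \textbf{Signals} & \textbf{Guarantee}\\
\midrule
Chandrasekaran et al.\ \cite{cpw} & few, incoherent hidden nodes & at least of order $o$ & support and rank\\
Anandkumar--Valluvan \cite{av} & large girth, correlation decay & $\mathrm{poly}(m/o,\log m)$ & latent graph\\
Chen--Sanz-Alonso \cite{chen} & known Euclidean positions & $\mathrm{polylog}(o)$ & error relative to the top eigenvalue\\
Pavez \cite{pavez} & no noise & $\log o$ & average over directions\\
Peng et al.\ \cite{peng} & $h\ll o$ & $s_o\log o$ & Frobenius norm\\
\midrule
\textbf{This paper} & bounded degree, random sensors & $\mathrm{poly}(m/o,\log m)$ & factor $1\pm\varepsilon$ in every direction\\
\bottomrule
\end{tabular}}
\end{table}

There is reason to expect a much higher price in general. The weight $-\Lambda_{xy}$ is proportional to the probability that a random walk from $x$ next meets a sensor at $y$. On a regular tree of degree at least three with sensor density $\xi$, the walk has a constant chance of first meeting a sensor at distance of order $1/\xi$. It hits any particular node at that distance with probability $e^{-\Omega(1/\xi)}$. A constant share of $\Lam$ therefore sits on entries that cannot be estimated one at a time from $\mathrm{poly}(1/\xi)$ signals, and discarding them changes the cuts of the network.

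We show that these entries can be computed without being detected. The contributions are the following.
\begin{itemize}
\item[$1)$] For every connected graph with edge weights at least $1$ and weighted degrees at most $\Delta$, observed on a random fraction $\xi\approx(1+h/o)^{-1}$ of its nodes, a polynomial-time algorithm returns a Laplacian $\hat\Lam$ with
\[
(1-\varepsilon)\Lam\preceq\hat\Lam\preceq(1+\varepsilon)\Lam
\qquad\text{from}\qquad
n=\Big(\frac{\Delta(1+\sigma^2)\log m}{\xi}\Big)^{O(\Delta^3)}\varepsilon^{-O(1)}
\]
signals (Theorem~\ref{thm:main}). To our knowledge, no such guarantee with polylogarithmically many signals was known for arbitrary bounded-degree topologies, even when half of the nodes are observed.
\item[$2)$] We construct an estimator of the Laplacian of the \emph{whole} network that is supported on the sensors and is essentially unbiased over their random placement (Proposition~\ref{prop:unbiased}). It exists although individual edges need not be identifiable.
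\item[$3)$] We deduce that the low Laplacian eigenvalues and the small subgraph counts of the whole network, hidden part included, can be estimated from the same data (Corollary~\ref{cor:whole}).
\item[$4)$] We prove that $\xi^{-1+o(1)}$ signals are necessary for random sensors, and that $h^{1/2-o(1)}$ are necessary for adversarial ones, however large $o$ is (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. Random terminals were used to shorten walks in Schur complements in \cite{durfee}. Testing a neighborhood by its conditional variance comes from \cite{misra}, \cite{kkmm}. We combine that test with inverse probability weights \cite{ht} and with an alternating sum over chains in the manner of Hall \cite{hall}. Our completion step is a sampled form of the classical sweeping of charges in potential theory. Its repeated correction resembles higher-order debiasing \cite{robins}, and we analyze it by the trace method \cite{fk}.

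\textbf{\textit{Synopsis:}} Section~\ref{sec:problem} sets up the model. Section~\ref{sec:method} develops the estimator. Section~\ref{sec:analysis} gives the recovery guarantees and lower bounds, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix. The work is theoretical and contains no experiments.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
Let $\mathcal{G}$ be a connected undirected graph on $\cV=\{1,\dots,m\}$, $m\ge3$, with weight matrix $\mb W$ and Laplacian $\bL=\mathrm{Diag}(\mb W\one)-\mb W$. We use the following conventions.
\begin{itemize}
\item $e_x$ is a coordinate vector, $\Vert\cdot\Vert$ is the Euclidean or spectral norm, and $\dagger$ is the pseudoinverse.
\item $\preceq$ is the semidefinite order. The symbols $\le$, $|\cdot|$ and $\min$ act entrywise on vectors and matrices.
\item $\bY_{\cJ}$ is the principal submatrix of $\bY$ on $\cJ$.
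\item $R_{xy}=(e_x-e_y)^T\bL^\dagger(e_x-e_y)$ is the effective resistance. It is a metric, and $(f_x-f_y)^2\le R_{xy}\,f^T\bL f$.
\item $C$ and $c$ are positive absolute constants that may change between occurrences. The numbered constants $C_1,\dots,C_4$ are absolute and sufficiently large, and they are fixed in that order.
\end{itemize}

\subsection{Graph Smoothness}
We use the model of \cite{dong}, which also generates the data in \cite{peng}. The columns of the signal matrix $\mb X\in\mathbb R^{m\times n}$ are independent centered Gaussian vectors with covariance $\bL^\dagger+\sigma^2\bI$. Each is a smooth signal, with density proportional to $\exp(-f^T\bL f/2)$ on $\one^\perp$, plus white noise.

\subsection{Influence of Partial Observations}
Only the rows of $\mb X$ in a set $\cO$ are available. With $\mathcal H=\cV\setminus\cO$, the effective Laplacian is
\[
\Lam=\bL_{\cO}-\bL_{\cO\mathcal H}\bL_{\mathcal H}^{-1}\bL_{\mathcal H\cO}.
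\]
It is a Laplacian on $\cO$. The value $f^T\Lam f$ is the least value of $\bar f^T\bL\bar f$ over extensions $\bar f$ of $f$ to $\cV$, and the minimizer is called the harmonic extension. Also $v^T\Lam^\dagger v=v^T\bL^\dagger v$ for every zero-sum vector $v$ supported on $\cO$ \cite{dorfler}.

\textbf{\textit{Problem 1:}} Given the observed rows of $\mb X$ and the parameters $m,\xi,\sigma,\Delta$ and $\varepsilon\in(0,1/4]$, find a Laplacian $\hat\Lam$ on $\cO$ with
\begin{equation}\label{eq:goal}
(1-\varepsilon)\Lam\preceq\hat\Lam\preceq(1+\varepsilon)\Lam,
\end{equation}
under the following assumptions.

(\textbf{A1}) Each node belongs to $\cO$ with probability $\xi$, independently of the other nodes and of $\mb X$, and $\xi m\ge C\log m$.

(\textbf{A2}) Every nonzero weight is at least $1$, and $\mb W\one\le\Delta\one$ for an integer $\Delta\ge2$.

\begin{remark}
The law of the differences between observed values determines $\Lam$ and is determined by it. Problem~1 thus asks for everything that these differences identify. The block $\bL_\cO$ is not identified: a hidden node joined to three sensors with weight $3$ has the same effect as a triangle of weight $1$. A solution of \eqref{eq:goal} gives every cut, eigenvalue and effective resistance of $\Lam$ within a factor $1\pm O(\varepsilon)$.
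\end{remark}

Throughout, we write
\[
d=\Delta+1,\qquad \kappa=\frac{\Delta(1+\sigma^2)\log m}{\xi}.
\]

\section{Proposed Estimation Framework}\label{sec:method}

\subsection{Problem Reformulation}
Put $p=1-\sqrt{1-\xi}\ge\xi/2$. Independently assign each observed node to $\cO_0$ only, to $\cO_1$ only, or to both, with probabilities $p(1-p)/\xi$, $p(1-p)/\xi$ and $p^2/\xi$. Then $\cO_0$ and $\cO_1$ are independent samples of $\cV$ of density $p$, and their union is $\cO$.

We use $\cO_0$ to ground the network. Let $\mu_x=(1+\sigma^2)^{-1}$ on $\cO_0$ and $\mu_x=0$ elsewhere, and define
\[
\mb M=\mathrm{Diag}(\mu),\qquad \bA=\bL+\mb M,\qquad \bU=\bA^{-1}.
\]
The matrix $\mb Q=\bI-\bA/d$ is nonnegative with row sums at most $1$, and $\bU=d^{-1}\sum_{t\ge0}\mb Q^t$ when $\cO_0\neq\emptyset$. Hence $\bU>0$, and
\begin{equation}\label{eq:basic}
\bU\mu=\one,\qquad \Vert\bA\Vert\le2d,\qquad U_{xx}\ge d^{-1},\qquad U_{xy}\ge d^{-2}\ \text{ if } W_{xy}>0.
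\end{equation}
We also have
\begin{equation}\label{eq:path}
U_{xy}U_{zz}\ge U_{xz}U_{zy},
\end{equation}
because for $x,y\ne z$ the number $U_{xy}-U_{xz}U_{zy}/U_{zz}$ is an entry of the nonnegative matrix $(\bA_{\cV\setminus\{z\}})^{-1}$. The next lemma, proved in Appendix~\ref{app:ground}, shows that random grounding makes $\bU$ well conditioned on every graph.

\begin{lem}\label{lem:ground}
Let $T=\kappa^{C_1}\ge\max\{8d^2,1/p\}$. With probability at least $1-m^{-2}$ over $\cO_0$, for all $x\in\cV$ and $f\in\mathbb R^m$,
\[
\sum_yU_{xy}\le T,\qquad \sum_yU_{xy}R_{xy}\le T,\qquad \sum_{y,z}U_{yz}(f_y-f_z)^2\le T\,f^T\bL f.
\]
\end{lem}

Since $\mu$ is supported on $\cO$, we have $\bU_\cO^{-1}=\Lam+\mb M_\cO$. Subtracting $\mb M_\cO$ from an estimate of $\bU_\cO^{-1}$ would lose all relative accuracy at low frequencies, so we use a formula that involves only differences of $f$. For a matrix $\bY$, define
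\[
\cE_{\bY}(f)=\frac12\sum_{x,y}\mu_x\mu_yY_{xy}(f_x-f_y)^2,\qquad (D_{\bY}f)_x=\sum_yY_{xy}\mu_y(f_x-f_y).
\]
The value $\cE_\bY(f)$ and the restriction $(D_\bY f)_\cO$ involve only $\bY_\cO$ and the values of $f$ on $\cO$. By $\bU\mu=\one$, we have $\cE_\bU(f)=f^T(\mb M_\cO-\mb M_\cO\bU_\cO\mb M_\cO)f$ and $(D_\bU f)_\cO=(\bI-\bU_\cO\mb M_\cO)f$. Expanding gives
\begin{equation}\label{eq:formula}
f^T\Lam f=\cE_\bU(f)+(D_\bU f)_\cO^T\,\bU_\cO^{-1}\,(D_\bU f)_\cO,\qquad f\in\mathbb R^{\cO}.
\end{equation}
We shall construct an estimate $\hat\bU$ that can be substituted in \eqref{eq:formula}.

\subsection{Entrywise Estimation}
Let $\eta\in(0,1)$ be a tolerance, to be fixed in \eqref{eq:params}. Set
\[
\mb S=n^{-1}\mb X\mb X^T-\sigma^2\bI,\qquad \hat R_{xy}=(e_x-e_y)^T\mb S(e_x-e_y),\qquad \rho=4T/\eta.
\]
If $\hat R_{xy}>\rho$, put $\tilde U_{xy}=0$. Otherwise put $\tilde U_{xy}=\frac12[\chi(e_x+e_y)-\chi(e_x)-\chi(e_y)]$, where
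\begin{equation}\label{eq:qp}
\begin{aligned}
\chi(b)=\min_{\nu}\ &(b-\nu)^T\mb S(b-\nu)+(1+\sigma^2)\Vert\nu\Vert^2\\
\mathrm{s.t.}\ &\nu\ge0,\quad \mathrm{supp}(\nu)\subseteq\cO_0,\quad \one^T\nu=\one^Tb,\quad \textstyle\sum_u\nu_u(\hat R_{xu}+\hat R_{yu})\le12\rho.
\end{aligned}
\end{equation}
This is a convex quadratic program that uses only the signals at $\cO_0\cup\{x,y\}$. The algorithm solves it for $x,y\in\cO$. For the analysis we define the symmetric matrix $\tilde\bU$ by the same rule on all of $\cV\times\cV$, so that it does not depend on $\cO_1$. Appendix~\ref{app:entry} proves the following.

\begin{prop}\label{prop:entry}
If $n\ge(T/\eta)^C$, there is an event $\mathcal A$, determined by $(\mb X,\cO_0)$ and of probability at least $1-2m^{-2}$, on which the bounds of Lemma~\ref{lem:ground} hold and $|\tilde U_{xy}-U_{xy}|\le\eta$ for all $x,y\in\cV$.
\end{prop}

In the analysis of the next two steps we condition on $(\mb X,\cO_0)\in\mathcal A$. Expectations then refer to $\cO_1$ alone.

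\subsection{Unbiased Estimation of the Whole Laplacian}
If a node and all its neighbors are observed, regression reveals its row of $\bA$. We cannot tell when this has happened, because a few sensors around a small hidden region can imitate a neighborhood. We therefore make the imitations cancel in expectation.

Let $\cN_x=\{z:\tilde U_{xz}\ge1/(2d^2)\}$. For $\cS\subseteq\cN_x\setminus\{x\}$ with $|\cS|\le\Delta$, let $a_{x,\cS}$ be row $x$ of $(\tilde\bU_{\cS\cup\{x\}})^{-1}$, extended by zero to $\cV$.
\begin{itemize}
\item The set $\cS$ is a \emph{candidate} at $x$ if $a_{x,\cS}(z)\le-1/2$ for all $z\in\cS$.
\item The \emph{level} of a candidate is the integer $\lfloor4d\,a_{x,\cS}(x)\rfloor$.
\item A \emph{chain} at $x$ is a sequence $(\cS_0,\dots,\cS_r)$, $r\ge0$, of candidates with strictly increasing levels. Its \emph{node set} is $\cJ=\{x\}\cup\cS_0\cup\dots\cup\cS_r$.
\end{itemize}
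Define row $x$ of $\hat\bA$ by
\begin{equation}\label{eq:Ahat}
\hat\bA_{x,\cdot}=\sum_{\text{chains at }x}(-1)^r\,\frac{\mathbb I\{\cJ\subseteq\cO_1\}}{p^{|\cJ|}}\;a_{x,\cS_0}.
\end{equation}
Only chains inside $\cO_1$ contribute. Thus $\hat\bA$ vanishes outside $\cO_1\times\cO_1$ and can be computed from $\tilde\bU_\cO$. Its properties are established in Appendix~\ref{app:unbiased}.

\begin{prop}\label{prop:unbiased}
Suppose $\eta\le1/(32d^4)$. On $\mathcal A$:
\begin{itemize}
\item[$(1)$] $\cN_x$ contains $x$ and its neighbors, $|\cN_x|\le T^2$, and $U_{xz}\ge1/(4d^2)$ for $z\in\cN_x$;
\item[$(2)$] row $x$ of $\hat\bA$ is supported on $\cN_x$ and depends only on $\cO_1\cap\cN_x$;
\item[$(3)$] $|\E\hat A_{xz}-A_{xz}|\le8d^3\eta$ and $|\hat A_{xz}|\le\kappa^{C_2\Delta^3}$ for all $x,z\in\cV$.
\end{itemize}
\end{prop}

\subsection{Completion of the Small Entries}
We now fix the parameters
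\begin{equation}\label{eq:params}
\tau=2T^8\kappa^{C_2\Delta^3},\qquad \delta=\varepsilon^2\tau^{-C_3},\qquad \eta=\delta^{C_4}.
\end{equation}
The idea is as follows. If $v=\min(\bU e_y,\delta)$ and $r=e_y-\bA v$, then $\bU r=\bU e_y-v$. Both $r$ and $\bU r$ vanish outside the set where $\bU e_y>\delta$ and its neighbors. Collecting these vectors as columns expresses $\bU$ as a quotient of two sparse matrices. Replacing $\bA$ by $\hat\bA$ moves $r$ onto the sensors, but it leaves a random residual that need not average out near a bottleneck of the graph. We therefore repeat the correction on eight nested regions.

For each $y$, let $\Omega_j=\{x:\tilde U_{xy}\ge\delta^j\}$, and let $\bPi_j$ be the diagonal indicator matrix of $\Omega_j$. Starting from $r_0=e_y$, define
\begin{equation}\label{eq:sweep}
\begin{aligned}
v_1&=\min(\tilde\bU e_y,\delta),\qquad v_j=(\bI-\bPi_{2j-1})\tilde\bU r_{j-1}\quad(j\ge2),\\
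r_j&=r_{j-1}-\bPi_{2j}\hat\bA v_j\quad(1\le j\le8).
\end{aligned}
\end{equation}
Then define $\bB$ and $\Th$ column by column, and set
\begin{equation}\label{eq:Uhat}
\bB e_y=r_8,\qquad \Th e_y=\bPi_{17}\tilde\bU r_8,\qquad \hat\bU=\Th\bB^{-1}.
\end{equation}
For $y\in\cO$, every $r_j$ is supported on $\cO$ and is computable from $\tilde\bU_\cO$. Hence $\bB$ maps $\mathbb R^\cO$ into itself, and $\hat\bU_\cO=\Th_\cO\bB_\cO^{-1}$ is computable whenever $\bB$ is invertible. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Learning the Effective Laplacian by Completion}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE observed rows of $\mb X$, parameters $m,\xi,\sigma,\Delta,\varepsilon$
\ENSURE a Laplacian $\hat\Lam$ on $\cO$
\STATE draw $\cO_0$ and $\cO_1$
\STATE compute $\tilde\bU_\cO$ from \eqref{eq:qp}
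\STATE compute $\hat\bA$ from \eqref{eq:Ahat}
\STATE compute $\hat\bU_\cO$ from \eqref{eq:sweep} and \eqref{eq:Uhat}
\STATE let $\tilde\Lam$ be the symmetric matrix of the right side of \eqref{eq:formula}, with $\hat\bU$ in place of $\bU$
\STATE return any Laplacian $\hat\Lam$ with $(1-\varepsilon/4)\hat\Lam\preceq\tilde\Lam\preceq(1+\varepsilon/4)\hat\Lam$
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}
The algorithm reports failure if a step is undefined or if some $\cN_x\cap\cO$ has more than $T^2$ elements. Step~2 solves $O(o^2)$ convex quadratic programs. Step~3 lists $\kappa^{O(\Delta^3)}$ chains per sensor, which is fewer than the number of signals used below. Steps~4 and~5 are linear algebra, and Step~6 is a semidefinite feasibility problem. The running time is therefore polynomial in $m$ and $n$.

\section{Recovery Analysis}\label{sec:analysis}

\subsection{Error of the Completion}
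Formula \eqref{eq:formula} dictates the norm in which we must work. Let $\Vert\bY\Vert_\star$ be the least $\beta$ such that, for all $f\in\mathbb R^m$,
\[
\Vert\bY\Vert\le\beta,\qquad \Vert D_\bY f\Vert\le\beta\,(f^T\bL f)^{1/2},\qquad |\cE_\bY(f)|\le\beta\,f^T\bL f.
\]
Since $R_{xy}\le m$, we always have $\Vert\bY\Vert_\star\le m^3\Vert\bY\Vert$. Put
\[
\bZ=\hat\bA-\E\hat\bA,\qquad \Gam=\bU/T+\mathrm{Diag}(\one-\bU\one/T).
\]
The matrix $\Gam$ is positive, symmetric and stochastic. By \eqref{eq:basic} and Proposition~\ref{prop:unbiased}, each of $\bU$, $|\bA|$ and $|\bZ|$ is at most $\tau\Gam$. All our error terms have the following form.

\begin{definition}[Path Sum]
Let $\mathcal M\subseteq\{1,\dots,l-1\}$ have $q$ elements, no two of them consecutive. For $1\le t\le l$, let $\Gam^{(t)}=\min(\Gam,\delta)$ if $t-1\in\mathcal M$, and $\Gam^{(t)}=\Gam$ otherwise. A \emph{path sum} with $l$ steps, $q$ marks and scale $\theta\in(0,1]$ is a random matrix
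\begin{equation}\label{eq:pathsum}
Y_{xy}=\sum_{\substack{z=(z_0,\dots,z_l)\\ z_0=x,\ z_l=y}}\gamma(z)\prod_{t\in\mathcal M}Z_{z_{t-1}z_t},
\qquad |\gamma(z)|\le\theta\prod_{t\notin\mathcal M}\tau\,\Gamma^{(t)}_{z_{t-1}z_t},
\end{equation}
where $\gamma$ does not depend on $\cO_1$. Its \emph{order} is $\omega=q+4\log_\delta\theta$.
\end{definition}

In words, each factor of $\bZ$ is followed by a step that spreads its mass thinly. A product of path sums is a path sum, and the steps and orders add. The next two results are proved in Appendices~\ref{app:structure} and~\ref{app:moment}.

\begin{prop}\label{prop:structure}
On $\mathcal A$, we can write $\bB=\bI-\mb N-\mb E$ and $\bU\bB-\Th=\Ph$, where:
\begin{itemize}
\item[$(1)$] $\mb N$ does not depend on $\cO_1$, and $\mb P=(\bI-\mb N)^{-1}$ exists and satisfies $0\le\mb P\le\tau\Gam$;
\item[$(2)$] $\mb E$ and $\Ph$ are sums of at most $24$ path sums, each with at most $18$ steps;
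\item[$(3)$] the path sums in $\mb E$ have order at least $1$, and those in $\Ph$ have order at least $8$.
\end{itemize}
\end{prop}

\begin{lem}\label{lem:moment}
Let $k=\lceil\log m\rceil$. A path sum $\bY$ with $l$ steps, $q$ marks and order $\omega$ satisfies
\[
\big(\E\Vert\bY\Vert_\star^{2k}\big)^{1/(2k)}\le\tau^{3l}\,\delta^{\omega/4-1},\qquad\text{provided that }2kq\tau\le\delta^{-1/2}.
\]
\end{lem}

Summing a geometric series of path sums gives the following theorem (Appendix~\ref{app:completion}).

\begin{thm}\label{thm:completion}
On $\mathcal A$, with probability at least $1-m^{-2}$ over $\cO_1$, the matrix $\bB$ is invertible and $\Vert\hat\bU-\bU\Vert_\star\le\delta^{1/2}$.
\end{thm}

\subsection{Recovery Guarantee with Hidden Nodes}
We can now state the main result, whose proof is completed in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\mathcal G$ be any connected graph, assume (\textbf{A1}) and (\textbf{A2}), and let $\varepsilon\in(0,1/4]$. If
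\[
n\ge\Big(\frac{\Delta(1+\sigma^2)\log m}{\xi}\Big)^{C\Delta^3}\varepsilon^{-C},
\]
then with probability at least $1-3m^{-2}$, Algorithm~\ref{alg} returns a Laplacian $\hat\Lam$ with
\[
(1-\varepsilon)\Lam\preceq\hat\Lam\preceq(1+\varepsilon)\Lam.
\]
\end{thm}

\begin{remark}
The bound involves neither the sparsity of $\Lam$ nor the condition number of $\bL$. For fixed $\Delta$, $\sigma$ and $\varepsilon$, polylogarithmically many signals suffice when only a $1/\mathrm{polylog}(m)$ fraction of the nodes is observed. There is also an $a=a(\Delta)>0$ such that $n$ is far below $o$ whenever $o\ge m^{1-a}$. If a sparse graph is wanted, the output can be reduced to $O(o/\varepsilon^2)$ edges at the cost of another factor $1\pm\varepsilon$ \cite{bss}.
\end{remark}

\subsection{Features of the Whole Network}
The same data also describe the part of the network that is never measured. Write $\lambda_i$ for the $i$-th smallest eigenvalue. Part~$(1)$ below uses the standard argument for random sampling of low frequencies \cite{puy}. Both parts are proved in Appendix~\ref{app:whole}.

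\begin{cor}\label{cor:whole}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[$(1)$] With probability at least $1-4m^{-2}$, every $i$ with $\lambda_i(\bL)\le c(\varepsilon^2\xi/\log m)^2$ satisfies $i\le o$ and
\[
|\xi\lambda_i(\hat\Lam)-\lambda_i(\bL)|\le C\varepsilon\,\lambda_i(\bL).
\]
\item[$(2)$] For each connected graph $\mathcal K$ with $b\ge1$ edges, the number of copies of $\mathcal K$ in $\mathcal G$ has an estimator that, conditionally on $(\mb X,\cO_0)\in\mathcal A$, is unbiased and has variance at most $m\,\kappa^{Cb\Delta^3}$.
\end{itemize}
\end{cor}

\subsection{Lower Bounds}
Neither the polynomial dependence on $1/\xi$ nor the randomness of the sensors can be removed. We consider estimators that use only differences between observed values, as do Algorithm~\ref{alg} and the methods of \cite{kalofolias}, \cite{peng}. The construction is in Appendix~\ref{app:lower}.

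\begin{thm}\label{thm:lower}
Let $\sigma=0$ and $\varepsilon=10^{-3}$. Suppose such an estimator achieves \eqref{eq:goal} with probability at least $1/2$ on every tree on $\cV$ with unit weights and degrees at most $3$.
\begin{itemize}
\item[$(1)$] Under (\textbf{A1}) with $\xi\le c$, there are arbitrarily large $m$ for which it needs $n\ge c\,\xi^{-1}/\log^2(1/\xi)$.
\item[$(2)$] For infinitely many $h$, and with $o$ arbitrarily large, there is a fixed hidden set of size $h$ for which it needs $n\ge c\sqrt h/\log h$.
\end{itemize}
\end{thm}

\section{Conclusion}\label{sec:conclusion}
On networks of bounded degree with randomly placed sensors, the number of smooth signals needed to learn the effective Laplacian grows polynomially with the ratio of hidden to observed nodes, and at most polylogarithmically with the size of the network. The assumption $h\ll o$ is neither necessary nor sufficient for polylogarithmic sample complexity.

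Three questions remain. (1) Our exponents are large, so the algorithm is not practical as stated, and the optimal power of $1+h/o$ is unknown. (2) We do not know whether the exponent must grow with $\Delta$; the growth comes only from Proposition~\ref{prop:unbiased}. (3) The analysis uses the exact form $\bL^\dagger$ of the covariance, and it would be interesting to allow an unknown low-pass filter.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of \textit{Lemma 1}}\label{app:ground}
\textit{Proof}. Fix $x$ and $s\in(0,1]$, and let $g=(\bL+s\bI)^{-1}e_x$. This vector is positive, and by the maximum principle it is largest only at $x$. Sort its entries as $g_{(1)}\ge g_{(2)}\ge\cdots$, and let $\cS_j$ be the set of the first $j$ nodes. Summing the defining equation over $\cS_j$ gives
\begin{equation}\label{eq:flux}
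s\sum_{z\in\cS_j}g_z+\sum_{z\in\cS_j,\ z'\notin\cS_j}W_{zz'}(g_z-g_{z'})=1.
\end{equation}
All terms are nonnegative. For $j<m$ some edge of weight at least $1$ leaves $\cS_j$, so
\begin{equation}\label{eq:gaps}
g_{(j)}-g_{(j+1)}\le1.
\end{equation}
Also, the equation at $z'$ shows that $g_z\le d\,g_{z'}$ whenever $z$ and $z'$ are adjacent.

Take $j=\lceil3\log m/p\rceil$, which is less than $m$ by (\textbf{A1}), and take $s=1/(2j^2)$. Then \eqref{eq:flux} yields
\[
1\le sj\,(g_{(j)}+j)+j\Delta d\,g_{(j)}\le\tfrac12+jd^2g_{(j)}.
\]
So $g\ge1/(2jd^2)$ on $\cS_j$. This set is deterministic, and it misses $\cO_0$ with probability at most $m^{-3}$. Assume from now on that, for every $x$, it contains some $u\in\cO_0$.

Let $\bU_s=(\bA+s\bI)^{-1}$. Entrywise, $\bU_s\le(\bL+s\bI+\mu_ue_ue_u^T)^{-1}$. Since $(\bL+s\bI)^{-1}\one=\one/s$, the Sherman--Morrison formula gives
\[
(s\bU_s\one)_x\le1-\frac{\mu_ug_u}{1+\mu_u/s}\le1-\beta,\qquad \beta=\frac1{2jd^2(1+\sigma^2+2j^2)}.
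\]
From $\bU=\sum_{i\ge0}(s\bU_s)^i\bU_s$ we get $\bU\one\le T_0\one$, where $T_0=1/(s\beta)\le\kappa^C$.

The vectors $\mb Q^t\one$ are nonincreasing in $t$, and their sum is at most $dT_0\one$. So $\mb Q^{t_0}\one\le\one/2$ for $t_0=\lceil2dT_0\rceil$, and the row and column sums of $\mb Q^t$ are at most $2^{1-t/t_0}$. If $(\mb Q^t)_{xy}>0$ then $R_{xy}\le t$, whence $\sum_yU_{xy}R_{xy}\le Ct_0^2$. Finally, the Cauchy--Schwarz inequality along each walk of length $t$ gives
\[
\sum_{y,z}(\mb Q^t)_{yz}(f_y-f_z)^2\le4t^2\,2^{-(t-1)/t_0}\sum_{y,z}Q_{yz}(f_y-f_z)^2=\frac{8t^2}{d}\,2^{-(t-1)/t_0}f^T\bL f.
\]
The sum over $t$ is at most $Ct_0^3f^T\bL f$. All three bounds follow for large $C_1$. $\hfill\square$

\subsection{Proof of \textit{Proposition 1}}\label{app:entry}
\textit{Proof}. For $x\ne y$, the ratio $(\hat R_{xy}+2\sigma^2)/(R_{xy}+2\sigma^2)$ is a chi-squared variable with $n$ degrees of freedom divided by $n$, and $R_{xy}\ge1/\Delta$. A tail bound and a union bound show that, with probability at least $1-m^{-2}$,
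\[
|\hat R_{xy}-R_{xy}|\le\zeta R_{xy}\quad\text{for all }x,y,\qquad \zeta=\eta/(156\rho).
\]
This needs $n\ge C(1+2\Delta\sigma^2)^2\zeta^{-2}\log m$, which the hypothesis provides. Let $\mathcal A$ be the intersection of this event with that of Lemma~\ref{lem:ground}.

If $\hat R_{xy}>\rho$, then $R_{xy}\ge\rho/2$, and so $U_{xy}\le2T/\rho\le\eta$.

Otherwise $R_{xy}\le2\rho$. Let $b\in\{e_x,e_y,e_x+e_y\}$ and $\nu^*=\mb M\bU b$. Then $\nu^*\ge0$, $\one^T\nu^*=\one^Tb$ and $b-\nu^*=\bL\bU b$. Consider the convex function
\[
\nu\mapsto(b-\nu)^T\bL^\dagger(b-\nu)+(1+\sigma^2)\Vert\nu\Vert^2,\qquad \nu\in\mathbb R^{\cO_0}.
\]
Its gradient at $\nu^*$ is a constant vector. So $\nu^*$ minimizes it subject to $\one^T\nu=\one^Tb$, and the minimum is $b^T\bU(\bL+\mb M)\bU b=b^T\bU b$.

By Lemma~\ref{lem:ground} and the triangle inequality, $\sum_u\nu^*_u(R_{xu}+R_{yu})\le2(2T+2\rho)\le6\rho$. Hence $\nu^*$ is feasible in \eqref{eq:qp}. For any feasible $\nu$, the vector $v=b-\nu$ has sum zero, $\Vert v\Vert_1\le4$ and $\sum_u|v_u|R_{xu}\le26\rho$. Therefore
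\[
|v^T(\mb S-\bL^\dagger)v|=\frac12\Big|\sum_{u,u'}v_uv_{u'}(\hat R_{uu'}-R_{uu'})\Big|\le\frac\zeta2\sum_{u,u'}|v_uv_{u'}|(R_{xu}+R_{xu'})\le104\,\zeta\rho.
\]
It follows that $|\chi(b)-b^T\bU b|\le104\zeta\rho$, and so $|\tilde U_{xy}-U_{xy}|\le156\zeta\rho=\eta$. $\hfill\square$

\subsection{Proof of \textit{Proposition 2}}\label{app:unbiased}
\textit{Proof}. Part $(1)$ follows from \eqref{eq:basic}, Proposition~\ref{prop:entry} and $\bU\one\le T\one$. Part $(2)$ is clear from \eqref{eq:Ahat}.

For $(3)$, let $\cJ=\cS\cup\{x\}$ with $|\cJ|\le d$. The matrix $\bU_\cJ^{-1}$ is the Schur complement of $\bA$ onto $\cJ$, so its norm is at most $2d$. Since $\Vert\tilde\bU_\cJ-\bU_\cJ\Vert\le d\eta$, the matrix $\tilde\bU_\cJ$ is positive definite and
\begin{equation}\label{eq:invpert}
\Vert\tilde\bU_\cJ^{-1}-\bU_\cJ^{-1}\Vert\le8d^3\eta\le1/(4d).
\end{equation}

Let $\cS^*$ be the set of neighbors of $x$. If $\cS\supseteq\cS^*$, then row $x$ of $\bU_\cJ^{-1}$ is row $x$ of $\bA$. By \eqref{eq:invpert}, $\cS^*$ is a candidate and no proper superset of it is one. If $\cS$ omits a neighbor $z$, then
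\[
(\bU_\cJ^{-1})_{xx}=\min\{f^T\bA f: f_x=1,\ f|_\cS=0\}\le A_{xx}-W_{xz}^2/A_{zz}\le A_{xx}-1/d,
\]
as one sees by taking $f$ supported on $\{x,z\}$. By \eqref{eq:invpert}, $a_{x,\cS}(x)\le a_{x,\cS^*}(x)-1/(2d)$. Thus $\cS^*$ is the \emph{only} candidate at the highest occupied level.

Let $n_j$ be the number of candidates of level $j$. A chain starting at $\cS_0$ chooses at most one candidate from each higher level, so
\begin{equation}\label{eq:chains}
\sum_{\text{chains starting at }\cS_0}(-1)^r=\prod_{j>\mathrm{level}(\cS_0)}(1-n_j)=\mathbb I\{\cS_0=\cS^*\}.
\end{equation}
The chains do not depend on $\cO_1$, and each weight $\mathbb I\{\cJ\subseteq\cO_1\}p^{-|\cJ|}$ has mean one. Hence $\E\hat\bA_{x,\cdot}=a_{x,\cS^*}$, which is within $8d^3\eta$ of $\bA_{x,\cdot}$.

There are at most $T^{3\Delta}$ candidates, and their levels lie in $\{0,\dots,4d^2+1\}$. So there are at most $T^{C\Delta^3}$ chains, each with a node set of size at most $C\Delta^3$. Since $1/p\le T$ and $|a_{x,\cS}|\le4d$, we get $|\hat A_{xz}|\le\kappa^{C_2\Delta^3}$. $\hfill\square$

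\subsection{Proof of \textit{Proposition 3}}\label{app:structure}
\textit{Proof}. \emph{The deterministic part.} Let $\mb F=\min(\bU,\delta)$, $\mb K=\bU-\mb F$ and $\mb N=\bA\mb F$. The off-diagonal entries of $\bA$ are nonpositive. So if $F_{xy}=U_{xy}$ then $N_{xy}\ge(\bA\bU)_{xy}\ge0$, and if $F_{xy}=\delta$ then $N_{xy}\ge\delta\mu_x\ge0$. Moreover $\bU=\mb K+\bU\mb N$, and $\mb K\ge\bI/(2d)$ by \eqref{eq:basic}. Iterating gives $\sum_{i\ge0}\mb N^i\le2d\,\bU\le\tau\Gam$. This proves $(1)$.

\emph{The regions.} Fix $y$ and $1\le j\le16$. If $z\in\Omega_j$ and $x\notin\Omega_{j+1}$, then $U_{zy}\ge\delta^j/2$ and $U_{xy}\le2\delta^{j+1}$. By \eqref{eq:path},
\begin{equation}\label{eq:shell}
U_{xz}\le4T\delta\qquad(z\in\Omega_j,\ x\notin\Omega_{j+1}).
\end{equation}
As $4T\delta<1/(4d^2)$, it follows that $\cN_z\subseteq\Omega_{j+1}$ for every $z\in\Omega_j$.

\emph{The exact recursion.} Consider \eqref{eq:sweep} and \eqref{eq:Uhat} with the same sets $\Omega_j$, but with $\bU$ in place of $\tilde\bU$ and $\bA+\bZ$ in place of $\hat\bA$. Call the resulting matrices $\bB^\circ$ and $\Th^\circ$. Clearly $r_j$ is supported on $\Omega_{2j}$ for $j\ge1$.

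We claim that $\bA v_j$ is supported on $\Omega_{2j}$ for $1\le j\le8$. First let $j=1$. If $U_{zy}>\delta$ and $x$ is $z$ or a neighbor of $z$, then \eqref{eq:path} gives $U_{xy}\ge\delta/(d^2T)\ge2\delta^2$, so $x\in\Omega_2$. Thus for $x\notin\Omega_2$ we have $x\ne y$, and $v_1=\bU e_y$ at $x$ and its neighbors. Hence $(\bA v_1)_x=0$. Now let $j\ge2$ and $x\notin\Omega_{2j}$. Neither $x$ nor any of its neighbors lies in $\Omega_{2j-1}$, so $(\bA v_j)_x=(\bA\bU r_{j-1})_x=(r_{j-1})_x=0$.

By the claim, $r_j=r_{j-1}-\bA v_j-\bPi_{2j}\bZ v_j$, and therefore
\[
\bU r_j=(\bU r_{j-1}-v_j)-\bU\bPi_{2j}\bZ v_j.
\]
The vector in parentheses is $\mb Ke_y$ for $j=1$ and $\bPi_{2j-1}\bU r_{j-1}$ for $j\ge2$. In both cases it is supported on $\Omega_{2j}$. Multiplying by $\bI-\bPi_{2j+1}$ gives
\begin{equation}\label{eq:vrec}
v_{j+1}=-(\bI-\bPi_{2j+1})\bU\bPi_{2j}\,\bZ v_j,\qquad1\le j\le8.
\end{equation}

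Let $\mb V_j$ and $\mb V_j'$ be the matrices whose columns indexed by $y$ are $v_j$ and $\bPi_{2j}\bZ v_j$. Both $\mb V_1=\mb F$ and, by \eqref{eq:shell}, $(\bI-\bPi_{2j+1})\bU\bPi_{2j}$ are at most $\tau\min(\Gam,\delta)$. So by \eqref{eq:vrec}, $\mb V_j$ is a path sum with $2j-1$ steps and $j-1$ marks, and $\mb V_j'$ is one with $2j$ steps and $j$ marks. Both have scale $1$. The indicators depend on the endpoint $y$, which the definition allows. We obtain
\[
\bB^\circ=\bI-\mb N-\mb E^\circ,\qquad \mb E^\circ=\sum_{j=2}^8\bA\mb V_j+\sum_{j=1}^8\mb V_j',\qquad \bU\bB^\circ-\Th^\circ=\mb V_9.
\]
Every term of $\mb E^\circ$ has at least one mark, and $\mb V_9$ has eight.

\emph{The estimation error.} Put $\bB'=\bB-\bB^\circ$ and $\Th'=\Th-\Th^\circ$. In either recursion, column $y$ of the two outputs is supported on $\Omega_{17}$ and involves only matrix entries indexed by $\Omega_{17}\times\Omega_{17}$. Also $|\Omega_{17}|\le2T\delta^{-17}$.

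Write $\hat\bA=\E\hat\bA+\bZ$ and expand each output entry as a polynomial of degree at most $8$ in the entries of $\bZ$. Each coefficient is a sum of at most $\delta^{-C}$ products of at most $C$ factors, each bounded by $2T$. Corresponding factors in the two recursions differ by at most $8d^3\eta$. So the coefficients of $B'_{xy}$ and $\Theta'_{xy}$ are at most $\eta\delta^{-C}$ in absolute value, which is at most $\delta^{317}$ for large $C_4$.

Represent a monomial $Z_{u_1u_1'}\cdots Z_{u_qu_q'}$ by the path $(x,u_1,u_1',\dots,u_q,u_q',y)$, with its even steps marked. At most nine steps are unmarked. For $z,z'\in\Omega_{17}$, \eqref{eq:path} gives $\Gamma_{zz'}\ge U_{zy}U_{yz'}/T^2\ge\delta^{35}$. Since $317=2+9\cdot35$, the bound in \eqref{eq:pathsum} holds with $\theta=\delta^2$. Hence $\bB'$ and $\Th'$ are each sums of nine path sums, one per degree, with at most $17$ steps and order at least $8$.

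Parts $(2)$ and $(3)$ now hold with $\mb E=\mb E^\circ-\bB'$ and $\Ph=\mb V_9+\bU\bB'-\Th'$. $\hfill\square$

\subsection{Proof of \textit{Lemma 2}}\label{app:moment}
\textit{Proof}. \emph{Reduction to operator norms.} Let $w(z)$ be the summand in \eqref{eq:pathsum}, possibly multiplied by $\mu_{z_0}$ and $\mu_{z_l}$, which are at most $1$. Give functions on $\cV\times\cV$ the inner product $\langle\phi,\psi\rangle=\sum_{x,y}\Gamma_{xy}\phi(x,y)\psi(x,y)$. For $1\le i,j\le l$, define an operator $\mathcal T$ by
\[
\langle\phi,\mathcal T\psi\rangle=\sum_zw(z)\,\phi(z_{i-1},z_i)\,\psi(z_{j-1},z_j).
\]
The functions $(x,y)\mapsto g_x$ and $(x,y)\mapsto g_y$ have norm $\Vert g\Vert$. By Lemma~\ref{lem:ground}, the function $(x,y)\mapsto f_x-f_y$ has norm at most $(f^T\bL f)^{1/2}$. Since $f_{z_0}-f_{z_l}=\sum_t(f_{z_{t-1}}-f_{z_t})$, the quantities $g^T\bY g'$, $g^TD_\bY f$ and $2\cE_\bY(f)$ are sums of $1$, $l$ and $l^2$ such bilinear forms. So $\Vert\bY\Vert_\star$ is at most the sum of the norms of at most $3l^2$ operators $\mathcal T$. As $3el^22^l\le\tau^{2l}$, it suffices to prove
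\begin{equation}\label{eq:trace}
\E\,\mathrm{tr}(\mathcal T\mathcal T^*)^k\le m^2\big(\theta\,\tau^l\,2^q\,\delta^{q/4-1}\big)^{2k}.
\end{equation}

\emph{Expansion of the trace.} The trace is a sum over a pair $\alpha\in\cV\times\cV$ and paths $z^1,\dots,z^{2k}$. Step $i$ of $z^1$ equals $\alpha$, step $j$ of $z^2$ equals step $j$ of $z^1$, step $i$ of $z^3$ equals step $i$ of $z^2$, and so on. Call the step of $z^r$ prescribed in this way its \emph{entry step} $\alpha_r$. There is also a closing condition, that step $i$ of $z^{2k}$ equals $\alpha$. The corresponding term is $\prod_rw(z^r)/\Gamma_{\alpha_r}$.

Locate the mark $t$ of a path $z$ at the node $z_{t-1}$. There are $2kq$ marks in all. Say that two marks, located at $x$ and $x'$, are \emph{linked} if $\cN_x\cap\cN_{x'}\ne\emptyset$. If some mark is linked to no other, then by Proposition~\ref{prop:unbiased} its factor of $\bZ$ is centered and independent of the other factors, and the term has mean zero. In every case, since $|\bZ|\le\tau\Gam$, the absolute value of the term is at most $(\theta\tau^l)^{2k}$ times the product of $\Gamma^{(t)}$ over all steps other than the entry steps.

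After dropping the closing condition, this product is a probability in the following experiment. For $r=1,\dots,2k$, start from the entry step of $z^r$, extend the path forward to its end, and then extend it backward to its beginning. Step $t$ uses the symmetric transition matrix $\Gam^{(t)}$, and any missing mass aborts the experiment. There are $m^2$ choices of $\alpha$. So \eqref{eq:trace} follows once we show that, for each $\alpha$,
\begin{equation}\label{eq:prob}
\mathbb P(\text{the experiment finishes and every mark is linked to another})\le2^{2kq}\,\delta^{k(q-4)/2}.
\end{equation}
This is trivial for $q\le4$, so let $q>4$.

\emph{Counting coincidences.} Each path has a forward part and a backward part, starting at the two ends of its entry step. Order the marks as the experiment meets them. Call a mark \emph{fresh} unless it is the first one in its part. At most $4k$ marks are not fresh.

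Between two consecutive marks of a part lies a step with matrix $\min(\Gam,\delta)$. The other steps have row and column sums at most $1$. Hence, given the history up to the preceding mark, a fresh mark is reached at any prescribed node with probability at most $\delta$.

Call a mark \emph{repeated} if its location is within four steps of that of an earlier mark, where a step goes from $x$ to a node of $\cN_x$. This relation is symmetric, and at most $T^8$ nodes lie within four steps of a given node. So a fresh mark is reached and repeated with conditional probability at most $2kqT^8\delta\le\delta^{1/2}$.

Suppose every mark is linked to another. Two marks that are not repeated cannot be linked to each other or to a common mark, since the later one would then be repeated. Pairing each of them with a mark linked to it therefore gives disjoint pairs. So at least $kq$ marks are repeated, and at least $k(q-4)$ are both fresh and repeated. A union bound over the at most $2^{2kq}$ sets of such marks proves \eqref{eq:prob}. $\hfill\square$

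\subsection{Proof of \textit{Theorem 1}}\label{app:completion}
\textit{Proof}. Let $k=\lceil\log m\rceil$, $J=8(k+2)$ and $\bY_j=\Ph\mb P(\mb E\mb P)^j$. The constants $C$ in this proof do not depend on $C_3$.

By Proposition~\ref{prop:structure}, $\mb P$ is a path sum with one step. So $(\mb E\mb P)^8$ is a sum of at most $C$ path sums with at most $C$ steps and order at least $8$. Likewise $\bY_j$ is a sum of at most $24^{j+1}$ path sums with at most $19(j+1)$ steps and order at least $8+j$. For $j<J$ they have at most $Ck$ marks, so Lemma~\ref{lem:moment} applies when $C_3$ is large. By Minkowski's inequality, the random variable
\[
\Xi=\Vert(\mb E\mb P)^8\Vert+\sum_{j<J}\Vert\bY_j\Vert_\star
\]
satisfies
\[
(\E\,\Xi^{2k})^{1/(2k)}\le\tau^C\delta\sum_{j\ge0}(\tau^C\delta^{1/4})^j\le\frac{\delta^{1/2}}{2e}.
\]
By Markov's inequality, $\Xi\le\delta^{1/2}/2$ with probability at least $1-e^{-2k}\ge1-m^{-2}$. Assume this.

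The series $\sum_j(\mb E\mb P)^j$ then converges. Since $\bB=(\bI-\mb E\mb P)(\bI-\mb N)$, the matrix $\bB$ is invertible and
\[
\bU-\hat\bU=\Ph\bB^{-1}=\sum_{j\ge0}\bY_j.
\]
A path sum with $l$ steps always has spectral norm at most $\tau^l$. Hence $\Vert\bY_j\Vert\le\tau^C\delta^{\lfloor j/8\rfloor/2}$, and
\[
\sum_{j\ge J}\Vert\bY_j\Vert_\star\le16\,m^3\tau^C\delta^{k/2+1}\le16\,\tau^C\delta\le\delta^{1/2}/2.
\]
Adding the terms with $j<J$ proves the theorem. $\hfill\square$

\subsection{Proof of \textit{Theorem 2}}\label{app:main}
\textit{Proof}. By \eqref{eq:params}, the assumed sample size meets the requirement of Proposition~\ref{prop:entry}. So with probability at least $1-3m^{-2}$, the event $\mathcal A$ occurs and $\Vert\hat\bU-\bU\Vert_\star\le\beta$, where $\beta=\delta^{1/2}=\varepsilon\tau^{-C_3/2}$. As $\Vert\bU_\cO^{-1}\Vert\le2d$, the matrix $\hat\bU_\cO$ is invertible, with $\Vert\hat\bU_\cO^{-1}\Vert\le4d$ and $\Vert\hat\bU_\cO^{-1}-\bU_\cO^{-1}\Vert\le8d^2\beta$.

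Both $\Lam$ and $\tilde\Lam$ annihilate constants. Let $f\in\mathbb R^\cO$ have $f^T\Lam f=1$, and put $a=(D_\bU f)_\cO$ and $\hat a=(D_{\hat\bU}f)_\cO$. Applying the definition of $\Vert\cdot\Vert_\star$ to the harmonic extension of $f$ gives
\[
|\cE_{\hat\bU}(f)-\cE_\bU(f)|\le\beta,\qquad\Vert\hat a-a\Vert\le\beta.
\]
By \eqref{eq:formula}, $a^T\bU_\cO^{-1}a\le1$. Since $\Vert\bU_\cO\Vert\le T$, this gives $\Vert a\Vert^2\le T$. Therefore
\[
|f^T\tilde\Lam f-1|\le\beta+8d^2T\beta+4d\beta(2\sqrt T+\beta)\le\varepsilon/8.
\]
Thus $(1-\varepsilon/8)\Lam\preceq\tilde\Lam\preceq(1+\varepsilon/8)\Lam$. In particular $\Lam$ is feasible in Step~6. Any feasible $\hat\Lam$ lies between $\frac{1-\varepsilon/8}{1+\varepsilon/4}\Lam$ and $\frac{1+\varepsilon/8}{1-\varepsilon/4}\Lam$, which implies \eqref{eq:goal}. $\hfill\square$

\subsection{Proof of \textit{Corollary 1}}\label{app:whole}
\textit{Proof}. $(1)$ Let $s=c(\varepsilon^2\xi/\log m)^2$. The bound $R_{xy}\le m$ implies $\lambda_2(\bL)\ge m^{-2}$, so we may assume $s\ge m^{-2}$. Put $\mb H=s(\bL+s\bI)^{-1}$. By \eqref{eq:flux} and \eqref{eq:gaps} with $j=\lceil s^{-1/2}\rceil$, we have $H_{xx}\le sj+1/j\le3\sqrt s$.

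The matrices $(\xi^{-1}\mathbb I\{x\in\cO\}-1)\mb H^{1/2}e_xe_x^T\mb H^{1/2}$ are independent and centered. Their norms, and the norm of the sum of their expected squares, are at most $\beta=3\sqrt s/\xi$. By the matrix Bernstein inequality \cite{tropp}, their sum has norm above $\varepsilon$ with probability at most $2m\exp(-\varepsilon^2/(3\beta))\le m^{-2}$. Outside this event,
\begin{equation}\label{eq:rip}
\big|\xi^{-1}\Vert f_\cO\Vert^2-\Vert f\Vert^2\big|\le\varepsilon\big(\Vert f\Vert^2+f^T\bL f/s\big)\qquad\text{for all }f\in\mathbb R^m.
\end{equation}

Suppose $\lambda_i(\bL)\le s$. On the span of the first $i$ eigenvectors of $\bL$, \eqref{eq:rip} gives $\xi^{-1}\Vert f_\cO\Vert^2\ge(1-2\varepsilon)\Vert f\Vert^2$, while $f_\cO^T\Lam f_\cO\le f^T\bL f$. By the min--max principle, $i\le o$ and $\xi\lambda_i(\Lam)\le\lambda_i(\bL)/(1-2\varepsilon)\le2s$.

On the harmonic extensions of the span of the first $i$ eigenvectors of $\Lam$, \eqref{eq:rip} now gives $(1-2\varepsilon)f^T\bL f\le(1+\varepsilon)\xi\lambda_i(\Lam)\Vert f\Vert^2$. Hence $(1-2\varepsilon)\lambda_i(\bL)\le(1+\varepsilon)\xi\lambda_i(\Lam)$. Theorem~\ref{thm:main} transfers both bounds to $\hat\Lam$.

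$(2)$ By \eqref{eq:chains}, the indicator that $y$ is adjacent to $x$ equals the sum of $(-1)^r$ over the chains at $x$ with $y\in\cS_0$. Substitute this for each edge of $\mathcal K$ in the sum, over injections of its nodes into $\cV$, that counts labeled copies. Expand, and multiply each term by $\mathbb I\{\cJ\subseteq\cO_1\}p^{-|\cJ|}$, where $\cJ$ is the union of the node sets of its $b$ chains. The result is computable and unbiased.

Group the terms by the image $x$ of one fixed node of $\mathcal K$. Each group has absolute value at most $\kappa^{Cb\Delta^3}$. It depends only on the part of $\cO_1$ within $b+1$ steps of $x$ in the relation defined by the sets $\cN_z$, so it is uncorrelated with all but $T^{Cb}$ groups. The variance bound follows. Dividing by the number of automorphisms of $\mathcal K$ gives unlabeled copies. $\hfill\square$

\subsection{Proof of \textit{Theorem 3}}\label{app:lower}
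\textit{Proof}. Take a complete binary tree with $K=2^r$ leaves, called the hub, and $K$ disjoint paths with $\ell\ge32K$ nodes each, called legs. For a permutation $\pi$, join the first node of leg $i$ to leaf $\pi(i)$. Let $\pi$ be uniform and $K$ large. The length $\ell$ may be arbitrarily large.

Fix $\cO$. Let $t_i\ge1$ be the position of the first observed node of leg $i$; legs with no observed node are omitted from sums below. Call $\cO$ \emph{suitable} if it misses the hub and at least $3K/4$ legs have $t_i\le32K$. We first bound the probability of success for a suitable $\cO$.

\emph{Information.} On a tree, the increments of a signal along the edges are independent standard Gaussians. Measured from the root, the values at the first observed nodes of the legs therefore have covariance $\mb D+\Sig_\pi$. Here $\mb D=\mathrm{Diag}(t_i)$, and $\Sig_\pi$ is the sum over hub edges of $uu^T$, where $u$ indicates the legs below the edge. All observed differences are determined by these values and by independent increments whose law does not involve $\pi$. Comparing with $N(0,\mb D)$, the mutual information between $\pi$ and the data is at most
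\[
\mathcal I=\frac n2\,\mathrm{tr}(\mb D^{-1}\Sig_\pi)=\frac{nr}2\sum_i\frac1{t_i}.
\]

\emph{Separation.} Fix $\pi$. On each side of the root choose $K/4$ legs with $t_i\le32K$. Let $v$ be $+1$ on one group, $-1$ on the other and $0$ elsewhere. Then $v^T\Sig_\pi v\ge K^2/8$ and $v^T\mb Dv\le16K^2$.

Now let $\pi'$ be uniform. The hub edges at depth $j$ contribute at most $K^22^{-j}$ to $v^T\Sig_{\pi'}v$, so the depths above $5$ contribute at most $K^2/32$. For each of the other $62$ edges, Hoeffding's inequality for sampling without replacement gives $|u^Tv|\le K/50$ except with probability $2e^{-cK}$. So $v^T\Sig_{\pi'}v\le K^2/16$ for all but a fraction $124e^{-cK}$ of the permutations $\pi'$. For such $\pi'$,
\[
\frac{v^T\Lam_\pi^\dagger v}{v^T\Lam_{\pi'}^\dagger v}=\frac{v^T(\mb D+\Sig_\pi)v}{v^T(\mb D+\Sig_{\pi'})v}\ge1+\frac1{257}>\frac{1+\varepsilon}{1-\varepsilon},
\]
so no matrix satisfies \eqref{eq:goal} for both $\pi$ and $\pi'$. Any fixed output is thus correct for at most a fraction $124e^{-cK}$ of the permutations. By Fano's inequality, the probability of success is at most $C(\mathcal I+1)/K$.

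For $(1)$, choose $K$ with $1/(16\xi)\le K\le1/(8\xi)$. The hub contains a sensor with probability at most $1/4$, and each leg has $t_i\le32K$ with probability at least $1-e^{-2}>3/4$. So for small $\xi$, the set $\cO$ is suitable with probability at least $2/3$. Also $\E\sum_i1/t_i\le K\xi\log(1/\xi)/(1-\xi)$. Therefore
\[
\frac12\le\frac13+\frac{C\,(n\log^2(1/\xi)+1)}{K},
\]
which gives the claim.

For $(2)$, hide the hub and the first $K-1$ nodes of each leg. Then $h=K^2+K-1$, the set $\cO$ is suitable, and $\mathcal I=nr/2$. Hence $n\ge cK/\log K$. $\hfill\square$

\end{document}
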